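# The Role of the Order in a Long-Step Dikin-Type Algorithm for $P_*(\kappa)$-LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the $r$-order Dikin-type algorithm still converges when the wide neighborhood is dropped and each step is a fixed fraction $\theta\in(0,1)$ of the longest admissible step along the Taylor arc. For every fixed $r\ge2$ and every $\theta$, it can converge to a point that is not a solution. In large dimension this happens with a matrix arbitrarily close to the identity and nearly equal initial products $x_is_i$. For odd $r\ge3$ it happens on one linear program in two variables, from an open set of starting points, and it survives small changes of the data. On the other hand, suppose that $\theta<1/4$, that the growth of the variables along the arc is suitably limited, and that the order at iteration $k$ is at least a large enough multiple of $\log k$. Then the gap tends to zero for every $P_*(\kappa)$-LCP and every interior starting point.

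**Keywords** complementarity problem; high-order affine scaling; global convergence; interior-point algorithm; $P_*(\kappa)$-matrix.

**MR(2000) Subject Classification** 90C33, 90C51

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $(x,s)$ with

$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{1}$$

The matrix $M$ is a $P_*(\kappa)$-matrix [1], where $\kappa\ge0$, if

$$x^TMx\ge-4\kappa\sum_i\max\{x_i[Mx]_i,0\}\quad\text{for all }x\in R^n.$$

Let $\Omega^+=\{(x,s)>0\mid s=Mx+q\}$.

Jansen, Roos and Terlaky [2] introduced a primal-dual form of Dikin's affine scaling method, and higher-order corrections were added in [3]. Gong and Zhang [4] studied the $r$-order method for $P_*(\kappa)$-LCPs. They use a short prescribed step, chosen to keep the iterates in the wide neighborhood

$$N_\infty^-(\beta)=\{(x,s)\in\Omega^+\mid Xs\ge(1-\beta)\mu e\},\qquad \mu=x^Ts/n.$$

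The complexity bounds of [5, 6] for other interior-point methods on this class also rest on staying near the central path.

The Dikin-type direction has no centering term and no target point, so the neighborhood enters only through the step length. Primal affine scaling for linear programming needs no neighborhood at all. It converges with any fixed fraction up to $2/3$ of the step to the boundary [7], although it can fail with the fraction $0.999$ [8]. The $r$-order arc matches its intended curve up to terms of order $r+1$. It is therefore natural to ask: *can a high order take the place of the neighborhood?*

The closest earlier results that we know are the following. First-order affine scaling can fail for semi-infinite [9] and semidefinite [10] programs. Cartis [11] showed that a Mehrotra-type method for linear programming can fail when its corrector is given full weight. Bruin et al. [12] found chaotic behavior in a model of the first-order Dikin-type method. None of these treats Taylor arcs of arbitrary order.

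We answer the question for the algorithm of Section 2, which takes a fraction $\theta$ of the longest admissible step.

- No fixed order $r\ge2$ is enough, for any $\theta$. The algorithm can fail with $M$ positive definite and a starting point in $N_\infty^-(\beta)$ (Theorem 1). This construction has large dimension and gives one starting point.
- A logarithmically growing order is enough for all $P_*(\kappa)$-LCPs, provided that $\theta<1/4$ and that no variable may grow along an arc of order $r$ by more than the factor $r+2$ (Theorem 2). Neither $\kappa$ nor the centrality of the starting point needs to be known.
- For odd $r\ge3$ and every $\theta$, failure occurs on an open set of data and starting points with $n=4$ (Theorem 3). We do not prove an open-set result for even orders.

The following notation is used. Products, quotients and powers of vectors are componentwise, $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, and $e$ is the vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a power series $f$, we write $[f]_r$ for its Taylor polynomial of degree $r$.

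## 2. The r-order algorithm

Let $(x,s)\in\Omega^+$ and $w=xs$. For $l=1,\dots,r$ we solve

$$\Delta s^{(l)}=M\Delta x^{(l)},\qquad S\Delta x^{(l)}+X\Delta s^{(l)}=\begin{cases}-w^2,&l=1,\\ -\sum_{i=1}^{l-1}\Delta x^{(i)}\Delta s^{(l-i)},&l\ge2.\end{cases}\tag{2}$$

In [4] the vector $w^2$ is divided by $\|w\|$, which only rescales the step. The arc

$$x(\alpha)=x+\sum_{l=1}^r\alpha^l\Delta x^{(l)},\qquad s(\alpha)=s+\sum_{l=1}^r\alpha^l\Delta s^{(l)}$$

is characterized by

$$s(\alpha)=Mx(\alpha)+q,\qquad x(\alpha)s(\alpha)\equiv w-\alpha w^2\pmod{\alpha^{r+1}}.\tag{3}$$

The algorithm is as follows.

Step 1. Choose $\theta\in(0,1)$, orders $r_k\ge2$, growth limits $\Lambda_k\in[r_k+2,\infty]$, and $(x^0,s^0)\in\Omega^+$. Let $k=0$.

Step 2. Compute the arc of order $r_k$ at $(x,s)=(x^k,s^k)$.

Step 3. Let $\bar\alpha$ be the largest number in $(0,1/\|w\|_\infty]$ such that

$$0<x(\alpha)<\Lambda_kx,\qquad 0<s(\alpha)<\Lambda_ks\qquad\text{for all }\alpha\in[0,\bar\alpha).$$

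Step 4. Put $\alpha_k=\theta\bar\alpha$ and $(x^{k+1},s^{k+1})=(x(\alpha_k),s(\alpha_k))$. Increase $k$ by one and go to Step 2.

The cap $1/\|w\|_\infty$ keeps $w-\alpha w^2$ nonnegative. With $\Lambda_k=\infty$ we have the usual fraction of the step to the boundary, while a finite $\Lambda_k$ guards against blow-up of the Taylor polynomial. We omit the stopping test and study the infinite sequence.

## 3. Failure of a fixed order

We shall build a problem in which the steps decrease geometrically, because one pair $(x_n,s_n)$ tends to $(0,0)$ and blocks every step. The other pairs make $s_n-x_n$ move along each arc approximately like $\pm\alpha^r$, with alternating signs.

The first lemma is the standard Lyapunov–Perron argument.

**Lemma 1** *Let $0<\lambda<1$, and let $\Psi(\mathbf h,p)$ be $C^1$ near $(0,p^*)$ with $\Psi(0,p^*)=p^*$. There is a constant $C$ with the following property. If $h_0$ is small and $\|\mathbf h_j\|\le2h_0\lambda^j$ for all $j\ge0$, then some sequence satisfies $p_{j+1}=\Psi(\mathbf h_j,p_j)$ and $\|p_j-p^*\|\le Ch_0$ for all $j$.*

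**Proof** Let $L=\partial_p\Psi(0,p^*)$. Choose $\varrho\in(\lambda,1)$ different from the moduli of the eigenvalues of $L$, and give sequences the norm $\sup_j\varrho^{-j}\|u_j\|$.

The equation $u_{j+1}-Lu_j=b_j$ has a bounded solution operator $K$. On the spectral subspace for moduli below $\varrho$, take $u_j=\sum_{i<j}L^{j-1-i}b_i$. On the complementary spectral subspace, take $u_j=-\sum_{i\ge j}L^{j-1-i}b_i$.

Put $N(u)_j=\Psi(\mathbf h_j,p^*+u_j)-p^*-Lu_j$. Then $N(0)=O(h_0)$, and the Lipschitz constant of $N$ on a ball of radius $Ch_0$ tends to zero with $h_0$. For suitable $C$, the map $KN$ is thus a contraction of this ball. Its fixed point gives $p_j=p^*+u_j$. □

Fix $r\ge2$ and $\lambda\in(0,1)$, and consider the model steps $a_{2j}=a_{2j+1}=\lambda^j$. A *signal of weight* $d\ge1$ is a sequence $f=(f_k)_{k\ge0}$ of polynomials of degree at most $r$ such that

$$f_{k+1}(0)=f_k(a_k),\qquad f_{k+2}(\lambda\tau)=\lambda^df_k(\tau).$$

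The basic example is the signal $t_k(\tau)=T_k-\tau$ of weight one, where $T_k=\sum_{j\ge k}a_j$.

Write $f\sim g$ if corresponding polynomials differ by constants. Since $f_k(0)\to0$, a signal is determined by its nonconstant terms. For signals $f,g$, let $f*g$ be the signal with $f*g\sim[fg]_r$. Its weight is the sum of the two weights, and telescoping gives

$$(f*g)_k=[f_kg_k]_r+\sum_{j\ge k}\big(f_jg_j-[f_jg_j]_r\big)(a_j).\tag{4}$$

The product $*$ is bilinear, and $f*g=fg$ when no truncation occurs. It is not associative, and this is what we exploit. Let $\mathcal S_d$ be the span of all $*$-products of $d$ factors $t$.

**Lemma 2** *Let $m=r^2+4r+2$. For any real $c_0,c_1$, there is $g\in\mathcal S_m$ with $g_0\sim c_0\tau^r$ and $g_1\sim c_1\tau^r$.*

**Proof** Call a signal *linear* if all its polynomials have degree at most one. Let $f\in\mathcal S_d$, let $f_{j,r}$ be the coefficient of $\tau^r$ in $f_j$, and put

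$$\gamma_k(f)=\sum_{j\ge k}f_{j,r}\,a_j^{r+1}.$$

By (4), $f*t=[ft]_r-\gamma(f)$. If $u\in\mathcal S_{d'}$ is linear, then $t*u=tu$ because $r\ge2$. Therefore

$$f*(t*u)-(f*t)*u\sim\gamma(f)\,u.$$

So we can multiply the slopes of $u$ by the numbers $\gamma_k(f)$, raising its weight by $d+1$. We use three choices of $f$.

(a) The choice $f=(-t)^r$ gives the multiplier $A_k=\sum_{j\ge k}a_j^{r+1}>0$ and raises the weight by $r+1$.

(b) The choice $f=(-t)^r*t$ has $f_{j,r}=(r+1)T_j$. It gives a positive multiplier and raises the weight by $r+2$.

(c) Applying (a) to $-t$ gives a linear $u\in\mathcal S_{r+2}$ with slopes $A_k$. The choice $f=u(-t)^{r-1}$ gives the multiplier $B_k=\sum_{j\ge k}A_ja_j^{r+1}$ and raises the weight by $2r+2$.

Every integer at least $r(r+1)$ is a nonnegative integer combination of $r+1$ and $r+2$. Starting from $-t$, (a) and (b) therefore give a linear signal with positive slopes in each $\mathcal S_d$ with $d\ge r(r+1)+1$.

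Applying (a) twice, or (c) once, raises the weight by the same amount. With $\nu=\lambda^{r+1}$, summing the geometric series gives

$$\frac{A_1}{A_0}=\frac{1+\nu}2,\qquad \frac{B_1}{B_0}=\frac{1+\nu+2\nu^2}{3+\nu},\qquad \frac{B_1}{B_0}-\frac{A_1^2}{A_0^2}=\frac{(1-\nu)^3}{4(3+\nu)}\ne0.$$

Hence, for every $d\ge(r+1)(r+2)+1=m-r+1$, the space $\mathcal S_d$ contains linear signals with arbitrary slopes at $k=0$ and $k=1$.

For $1\le l\le r$, take such a signal $u\in\mathcal S_{m-l+1}$. Then $ut^{l-1}\in\mathcal S_m$ has degree at most $l$, and its coefficients of $\tau^l$ at $k=0,1$ are arbitrary. We obtain $g$ by matching coefficients for $l=r,r-1,\dots,1$. □

**Theorem 1** *Let $r\ge2$, $\theta\in(0,1)$, $\Lambda\in[r+2,\infty]$ and $\epsilon\in(0,1)$. There are a dimension $n\ge2$, a lower triangular $M$ with $\|M-I\|<\epsilon$, a vector $q$, and $(x^0,s^0)\in\Omega^+$ with $\|x^0s^0-e\|_\infty<\epsilon$, such that the algorithm with $r_k=r$ and $\Lambda_k=\Lambda$ converges to*

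$$x^*=s^*=(1,\dots,1,0)^T.$$

*In particular, $(x^k)^Ts^k\to n-1$.*

**Proof** Put $\vartheta=\theta^r$ and $\lambda=(1-\vartheta^2)^{1/m}$. By Lemma 2, choose $g\in\mathcal S_m$ with $g_0\sim2\vartheta\tau^r$ and $g_1\sim-2\vartheta\tau^r$. Then $g_0(0)=g_2(0)=\lambda^mg_0(0)$, so $g_0(0)=0$.

List the products needed to express $g$ as $f^1=t,f^2,\dots,f^N$, where $f^i=f^{i'}*f^{i''}$ with $i',i''<i$. Let $d_i$ be the weight of $f^i$. Write $g=\sum c_if^i$, where the sum is over indices with $d_i=m$.

(i) *The problem.* A *unit with input* $\ell$ is a pair with $s_j=x_j+\ell$, where $\ell$ is an affine function of the earlier variables. Put $\sigma=x_j+s_j$, so that $4w_j=\sigma^2-\ell^2$. By (3),

$$\sigma(\alpha)=\big[H(\sigma,\ell^2,\ell(\alpha)^2,\alpha)\big]_r,\qquad H(\sigma,\xi,\zeta,\alpha)=\sqrt{\sigma^2-\xi+\zeta-\tfrac14\alpha(\sigma^2-\xi)^2}.\tag{5}$$

At $(2,0,0,0)$ we have $H=2$ and $\nabla H=(1,-\frac14,\frac14,-1)$.

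The first unit has input $0$, and we put $y_1=\sigma-2$. For $i=2,\dots,N$, add two units with inputs $\ell_\pm=\delta_i(y_{i'}\pm y_{i''})$ and sums $\sigma_\pm$, and put

$$y_i=(\sigma_+-\sigma_-)/\delta_i^2,\qquad v_i=\sigma_--2.$$

Choose the $\delta_i>0$ successively so small that the matrix of these units is within $\epsilon/2$ of the identity. Finally, add a last unit with input $\delta\sum c_iy_i$, and put $y_0=\sigma/\delta$. The number $\delta>0$ is chosen in (iv). The $y_i$ and $v_i$ form an affine coordinate system for $x$.

(ii) *Scaling.* For $h>0$, write

$$y_i=h^{d_i}\hat y_i,\quad v_i=h\hat v_i,\quad y_0=h^m\hat y_0,\quad \alpha=h\tau,\quad h'=\delta^2h^{2m+1}.$$

Let $p$ be the vector of scaled coordinates, and scale the arcs in the same way. We claim that, for $\hat y_0>0$, the coefficients of the scaled arcs are analytic in $(h,h',p)$ near $h=h'=0$. We also claim that at $h=h'=0$,

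$$\hat y_1(\tau)=\hat y_1-\tau,\qquad \hat v_i(\tau)=\hat v_i-\tau,\qquad \hat y_i(\tau)=\hat y_i+[\hat y_{i'}(\tau)\hat y_{i''}(\tau)]_r-\hat y_{i'}\hat y_{i''}.\tag{6}$$

We proceed by induction on $i$. The first two formulas follow from (5), since $\ell_\pm^2=O(h^2)$. For the third, the arguments of $H$ for the two units differ by

$$h^{d_i}\delta_i^2\big(\hat y_i,\ 4\hat y_{i'}\hat y_{i''},\ 4\hat y_{i'}(\tau)\hat y_{i''}(\tau),\ 0\big).$$

The integral form of the mean value theorem shows that the two values of $H$ differ by $h^{d_i}\delta_i^2$ times an analytic function. At $h=0$ this function is the scalar product of $\nabla H(2,0,0,0)$ with the vector in parentheses, which gives (6).

For the last unit, put $\hat\ell=\sum c_i\hat y_i$. Formula (5) becomes

$$\hat y_0(\tau)=\big[H(\hat y_0,\hat\ell^2,\hat\ell(\tau)^2,h'\tau)\big]_r.$$

This proves the claims.

The scaled last pair is $\hat x=(\hat y_0-\hat\ell)/2$, $\hat s=(\hat y_0+\hat\ell)/2$. If $h'=0$ and $\hat\ell(\tau)=\hat\ell+c\tau^r$, then

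$$\hat x(\tau)=\hat x\,(1-c\tau^r/\hat y_0),\qquad \hat s(\tau)=\hat s\,(1+c\tau^r/\hat y_0).\tag{7}$$

Indeed, these polynomials have difference $\hat\ell(\tau)$, and their product is $\hat x\hat s$ modulo $\tau^{r+1}$.

(iii) *A periodic orbit at $h=h'=0$.* Define $p^*$ by $\hat y_i=f^i_0(0)$, $\hat v_i=T_0$ and $\hat y_0=2$. By (6), the arcs at $p^*$ are $\hat y_i(\tau)=f_0^i(\tau)$. Thus $\hat\ell(\tau)=2\vartheta\tau^r$ and $\hat x=\hat s=1$.

By (7), $\hat x(\tau)$ has a simple zero at $\tau=1/\theta$, and up to that point $1\le\hat s(\tau)\le2<\Lambda$. The step is therefore $\tau=1=a_0$, and it leads to $(\hat x,\hat s)=(1-\vartheta,1+\vartheta)$.

The next arcs are $f_1^i(\tau)$, and (7) applies with $c=-2\vartheta$ and $\hat y_0=2$. Now $\hat s(\tau)$ has a simple zero at $1/\theta$. The step is $\tau=1=a_1$, and it leads to $\hat x=\hat s=1-\vartheta^2=\lambda^m$.

After these two steps, every coordinate of weight $d$ has been multiplied by $\lambda^d$. Let $\Psi(h,h',p)$ be the result of two steps, expressed at the new scale $\lambda h$. Then $\Psi(0,0,p^*)=p^*$. Since the blocking zeros are simple, $\Psi$ is analytic near this point.

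(iv) *The actual orbit.* Take $h_0$ small and $\delta=h_0^{-m}$. Apply Lemma 1 with

$$\mathbf h_j=(h_0\lambda^j,\ h_0\lambda^{(2m+1)j}).$$

Along the resulting sequence, the last pair is $\lambda^{mj}(\hat x,\hat s)$, so $w$ is bounded. All other variables are $1+O(h_0\lambda^j)$ along the arcs, and $\bar\alpha=O(h_0\lambda^j)$. Hence neither the other variables nor the cap restrict the step, and the sequence is a run of the algorithm. It starts with all products equal to $1+O(h_0)$ and converges to the stated point.

It remains to make the last row of $M-I$ small. Replace the block of the first $2N-1$ units by $K$ identical copies with identical initial values. Let the last input be the average of the $K$ corresponding inputs. The copies stay identical, so the run is unchanged. The norm of the last row of $M-I$ is divided by $\sqrt K$, and for large $K$ we get $\|M-I\|<\epsilon$. □

The matrix in Theorem 1 is positive definite, so $\kappa=0$. The starting point lies in $N_\infty^-(\beta)$ as soon as $2\epsilon\le\beta(1-\epsilon)$.

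## 4. Global convergence with increasing order

For $0<\theta<1/4$, define $\zeta_\theta\in(1,3)$ and $\rho\in(0,1)$ by

$$\theta=\frac58-\frac3{16}\Big(\zeta_\theta+\frac1{\zeta_\theta}\Big),\qquad \rho=\frac{\zeta_\theta^2(3-\zeta_\theta)}{3\zeta_\theta-1}=1-\frac{(\zeta_\theta-1)^3}{3\zeta_\theta-1}.$$

The next lemma is a case of Lorentz's theorem on incomplete polynomials [13]. We include a proof of the explicit bound.

**Lemma 3** *If a polynomial $P$ has degree at most $2r$ and is divisible by $\tau^{r+1}$, then $|P(\theta)|\le\rho^r\max_{[0,1]}|P|$.*

**Proof** The map $\tau(\zeta)=\frac58-\frac3{16}(\zeta+1/\zeta)$ sends the unit circle onto $[1/4,1]$, and $\tau(3)=0$. Hence

$$P(\tau(\zeta))\,\zeta^{-2r}\Big(\frac{3\zeta-1}{3-\zeta}\Big)^{r+1}$$

is holomorphic for $|\zeta|\ge1$, including infinity. On the unit circle its modulus is at most $\max_{[0,1]}|P|$. Apply the maximum principle at $\zeta_\theta$, and use $3-\zeta_\theta<3\zeta_\theta-1$. □

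**Theorem 2** *Let $M$ be a $P_*(\kappa)$-matrix and $(x^0,s^0)\in\Omega^+$. Suppose that $\theta<1/4$, $\Lambda_k=r_k+2$, and*

$$\sum_k(r_k+2)^2\rho^{r_k}<\infty.$$

*Then $(x^k)^Ts^k\to0$, and every accumulation point of the iterates solves (1).*

**Proof** At iteration $k$, consider

$$P_j(\tau)=\frac{x_j(\bar\alpha\tau)s_j(\bar\alpha\tau)}{w_j}-(1-\bar\alpha\tau w_j).$$

By (3), Lemma 3 applies to $P_j$ with $r=r_k$. By Step 3, $|P_j|\le\Lambda_k^2$ on $[0,1]$. Writing $\epsilon_k=\Lambda_k^2\rho^{r_k}$, we obtain

$$\big|w_j^{k+1}/w_j^k-(1-\alpha_kw_j^k)\big|\le\epsilon_k.$$

We have $\alpha_kw_j^k<1/4$, and $\epsilon_k\le1/4$ for large $k$. For such $k$,

$$-2(\alpha_kw_j^k+\epsilon_k)\le\log\frac{w_j^{k+1}}{w_j^k}\le-\alpha_kw_j^k+\epsilon_k.$$

The upper bound shows that every $w_j^k$ has a finite limit. Suppose that one of these limits is positive. The upper bound then gives $\sum\alpha_k<\infty$, and the lower bound shows that all the limits are positive. Thus $w^k$ stays in a compact subset of the positive orthant.

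We now use the estimates of [4, Lemmas 2 and 3]. Let $u=\Delta x/x$ and $v=M\Delta x/s$. Since $4u_jv_j\le(u_j+v_j)^2$, the $P_*(\kappa)$ inequality gives

$$\|\sqrt w\,u\|^2+\|\sqrt w\,v\|^2\le(1+2\kappa)\|\sqrt w\,(u+v)\|^2.$$

Hence $\max\{\|u\|,\|v\|\}\le C\|u+v\|$, with $C\ge1$ independent of $k$.

Put $b_l=\max\{\|\Delta x^{(l)}/x\|,\|\Delta s^{(l)}/s\|\}$. By (2),

$$b_1\le C\|w\|,\qquad b_l\le C\sum_{i=1}^{l-1}b_ib_{l-i}.$$

The bound $4^l$ for the Catalan numbers gives $b_l\le(4C^2\|w\|)^l$. For $\alpha\le1/(12C^2\|w\|)$, every variable therefore changes by less than half of its value, whatever the order. So $\alpha_k\ge\theta/(12C^2\|w^k\|)$, which contradicts $\sum\alpha_k<\infty$. Thus $w^k\to0$. □

The summability condition holds if $r_k\ge c\ln(k+2)$ with $c>1/\ln(1/\rho)$. For example, $\theta=5/32$ gives $\rho=4/5$, and $r_k=\lceil5\ln(k+2)\rceil$ suffices. By Theorem 1, the same step rule fails with every constant order $r\ge2$.

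## 5. A linear programming example

Consider the linear program

$$\min\ x_1\quad\text{subject to}\quad x_1+x_2\le1,\quad x_2\le3,\quad x_1,x_2\ge0.$$

Its optimal value is $0$. With dual variables $x_3,x_4$, it is the LCP with skew-symmetric matrix given by

$$s_1=1+x_4,\qquad s_2=x_3+x_4,\qquad s_3=3-x_2,\qquad s_4=1-x_1-x_2.\tag{8}$$

We shall see that near the edge $s_4=0$, the relative changes of $s_4$ and $x_4$ are described by

$$V_z(\tau)=1+\frac{\tau-\tau^2}z,\qquad U_z=[1/V_z]_r\qquad(z>0).$$

Let $\bar\tau(z)$ be the first positive zero of $U_zV_z$, and put $\tau_z=\theta\bar\tau(z)$.

**Lemma 4** *Let $r\ge3$ be odd and $\theta\in(0,1)$. There is a compact interval $J\subset(0,\infty)$ such that, for all $z\in J$:*

(i) *$U_z$ or $V_z$ changes sign at $\bar\tau(z)$, and both are less than $r+1$ on $[0,\bar\tau(z)]$;*

(ii) *$zV_z(\tau_z)$ lies in the interior of $J$;*

(iii) *$U_z(\tau_z)<V_z(\tau_z)$.*

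**Proof** Write $z=y(1+y)$ with $y>0$. Then $V_z=(y+\tau)(1+y-\tau)/z$. Put $\chi=y/(1+y)$ and $\omega=\tau/(1+y)$. Since $r$ is odd, partial fractions give

$$U_z(\tau)=\frac z{1+2y}\Big(\frac1{1+y}\sum_{l=0}^r\omega^l+\frac{1-(\tau/y)^{r+1}}{y+\tau}\Big).\tag{9}$$

For $\tau>0$, this is a positive multiple of $L(\omega)-R(\chi)$, where

$$L(\omega)=\sum_{l=1}^{r+1}\omega^{-l},\qquad R(\chi)=\frac{\chi^{-r-1}-1}{1+\chi}.$$

Both functions have negative derivatives. So $U_z$ has exactly one positive zero. It is simple, and it is located at a value $\omega(\chi)$ that increases with $\chi$. Thus

$$\bar\tau(z)=(1+y)\min\{1,\omega(\chi)\}$$

is continuous, strictly increasing and unbounded.

At $y=1/2$ we have $\bar\tau<1$, because

$$L(2/3)<3(3/2)^{r+1}<\tfrac34(3^{r+1}-1)=R(1/3).$$

Hence there is a unique $z^*$ with $\tau_{z^*}=1$, and its parameter satisfies $y^*>1/2$. For $y>1/2$ we have $V_z<2$, and (9) gives $U_z<r+1$ for $0\le\omega\le1$. This proves (i) near $z^*$.

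Next we bound the slope of $\bar\tau$. Suppose that $\omega(\chi)\le1$. Then $R(\chi)\ge r+1$, so $\chi^{-r-1}\ge r+2$. Consequently

$$-\frac{d\log L}{d\log\omega}\ge\frac{r+2}2,\qquad -\frac{d\log R}{d\log\chi}=\frac{r+1}{1-\chi^{r+1}}+\frac\chi{1+\chi}\le r+\frac52.$$

It follows that $d\log\omega/d\log\chi\le11/5$. On either branch of the minimum, and for $y\ge1/2$, we get

$$0<\frac{d\log\bar\tau}{dz}\le\frac{y+11/5}{y(1+y)(1+2y)}\le\frac95.$$

For $z\ne z^*$ close to $z^*$, this implies $0<\tau_z(\tau_z-1)/(z-z^*)<2$. Since $zV_z(\tau_z)=z-\tau_z(\tau_z-1)$, we obtain

$$|zV_z(\tau_z)-z^*|<|z-z^*|.$$

So (ii) holds on every small interval centered at $z^*$.

Finally, let $u_l$ be the coefficient of $\tau^l$ in $1/V_z$. The partial fractions show that $u_l>0$ for even $l$. Direct multiplication gives

$$U_zV_z=1+\frac{(u_r-u_{r-1})\tau^{r+1}-u_r\tau^{r+2}}z.$$

Since $V_z(1)=1$, we get $U_z(1)=1-u_{r-1}/z<V_z(1)$. This proves (iii) at $z^*$, and hence near $z^*$. □

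**Theorem 3** *Let $r\ge3$ be odd, $\theta\in(0,1)$ and $\Lambda\in[r+2,\infty]$. There is an open set of triples $(M,q,x^0)$ with $n=4$, containing triples with the data (8), on which the following holds. The starting point $(x^0,Mx^0+q)$ is positive, and the algorithm with $r_k=r$ and $\Lambda_k=\Lambda$ converges to a point with $x_1>1/2$ and $s_1>1/2$.*

**Proof** (i) *A point on the edge.* Let $\mathbf w=(w_1,w_2,w_3)$. For the data (8) and $x_4=0$, we have

$$x_1=w_1,\qquad x_2=\frac{3w_2}{w_2+w_3},\qquad x_3=\frac{w_2+w_3}3.$$

So $(x_4,\mathbf w)$ are analytic local coordinates near any point with $x_4=0$ and $\mathbf w>0$. This remains true for nearby data. Write $s_4=G(x_4,\mathbf w)$, and define $\phi$, $E$ and $\gamma$ by

$$G(x_4,\mathbf w-\alpha\mathbf w^2)=s_4+\phi\alpha-E\alpha^2+O(\alpha^3),\qquad \gamma=\frac1E\sum_{i=1}^3w_i^2\frac{\partial\phi}{\partial w_i}.$$

For the data (8) and $x_4=0$, put

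$$D=\frac{3w_2w_3(w_3-w_2)}{(w_2+w_3)^2}=\frac{x_3x_2(3-x_2)(3-2x_2)}3.$$

Differentiation gives

$$\phi=x_1^2-D,\qquad E=D\,\frac{w_2^2+w_3^2}{w_2+w_3},\qquad E\gamma=2x_1^3-4D\,\frac{w_2w_3}{w_2+w_3}.$$

For $0<b<1/4$, let

$$x^*=\Big(1-b,\ b,\ \frac{3(1-b)^2}{b(3-b)(3-2b)},\ 0\Big).$$

At this point $s_4=\phi=0$ and $D=x_1^2$. Moreover $w_2w_3/(w_2+w_3)=D/(3-2b)$, so

$$E\gamma=\frac{2(1-b)^3}{3-2b},\qquad E\ge\frac32(1-b)^2x_3^*.$$

Thus $\gamma^*=\gamma(x^*)$ is positive and tends to zero with $b$. By Lemma 4(ii), we can fix $b$ so small that, for all $z\in J$,

$$\gamma^*\tau_z<\frac12,\qquad \frac{zV_z(\tau_z)}{(1-\gamma^*\tau_z)^2}\in\operatorname{int}J.\tag{10}$$

All estimates below are uniform for data near (8) and points near $x^*$.

(ii) *One step.* Define $t,z,\eta$ by

$$\phi=Et,\qquad s_4=Ezt^2,\qquad x_4=\eta s_4.$$

Suppose that $z\in J$ and that $t,\eta>0$ are small. Write $x_4(t\tau)=x_4U(\tau)$ and $s_4(t\tau)=s_4V(\tau)$. By (3), modulo $\tau^{r+1}$,

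$$UV\equiv1-tw_4\tau,\qquad V\equiv1+\frac{\tau-\tau^2}z+tR_1+\eta(U-1)R_2.$$

Here $R_1$ and $R_2$ are power series in $\tau$ and $U-1$ whose coefficients of degree at most $r$ are bounded, and $R_1$ has no constant term. At each power of $\tau$, we get a $2\times2$ linear system with determinant $1+O(\eta)$. Hence, coefficientwise,

$$U=U_z+O(t+\eta),\qquad V=V_z+O(t+\eta).$$

For bounded $\tau$, the other six variables change by $O(t)$ and stay away from zero. By Lemma 4(i), the step is therefore $\alpha=t\tau$, where $\tau\to\tau_z$ uniformly on $J$ as $t,\eta\to0$.

Since $x_4=O(t^2)$ along the arc, the new point satisfies

$$\mathbf w^+=\mathbf w-\alpha\mathbf w^2+O(t^2),\qquad \phi^+=\phi-E\gamma\alpha+O(t^2),\qquad E^+=E+O(t).$$

It follows that

$$\frac{t^+}t=1-\gamma\tau+O(t),\qquad z^+=\frac{zV(\tau)}{(1-\gamma\tau)^2}+O(t),\qquad \eta^+=\eta\,\frac{U(\tau)}{V(\tau)}.$$

By (10) and Lemma 4(iii), there are $c,C_1>0$ such that, when $t$ and $\eta$ are small and the point and data are close enough to $x^*$ and (8),

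$$0<t^+\le(1-c)t,\qquad z^+\in\operatorname{int}J,\qquad 0<\eta^+<\eta,\qquad \|\mathbf w^+-\mathbf w\|\le C_1t.$$

(iii) *An invariant open set.* Let $\mathbf w^*$ be the value of $\mathbf w$ at $x^*$. For small $\delta>0$, consider the triples with data within $\delta$ of (8), with $x$ in the coordinate neighborhood of $x^*$, and with

$$t>0,\qquad z\in\operatorname{int}J,\qquad 0<\eta<\delta,\qquad \|\mathbf w-\mathbf w^*\|+\frac{C_1}c\,t<\delta.$$

This set is open, and by (ii) it is invariant under the iteration.

It contains triples with the data (8). Indeed, $s_4$, $\phi$ and $x_4$ vanish at $x^*$ and have independent gradients there, because $\partial\phi/\partial x_3\ne0$. So $(s_4,\phi,x_4)/E$ takes all sufficiently small values near $x^*$.

On this set $t$ decreases geometrically. Hence $\mathbf w^k$ converges and $x_4^k,s_4^k\to0$. For small $\delta$ the limit is close to $x^*$, where $x_1=1-b>3/4$ and $s_1=1$. □

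Thus, for every odd order $r\ge3$ and every step fraction, the objective values in this linear program converge to a number above $1/2$ from an open set of starting points, although the optimal value is $0$.

## References

[1] KOJIMA M, MEGIDDO N, NOMA T, YOSHISE A. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems* [M]. Springer, Berlin, 1991.

[2] JANSEN B, ROOS C, TERLAKY T. *A polynomial primal-dual Dikin-type algorithm for linear programming* [J]. Math. Oper. Res., 1996, **21**: 341–353.

[3] JANSEN B, ROOS C, TERLAKY T, YE Yinyu. *Improved complexity using higher-order correctors for primal-dual Dikin affine scaling* [J]. Math. Programming, 1997, **76**: 117–130.

[4] GONG Xiaoyu, ZHANG Mingwang. *A high-order Dikin-type algorithm for $P_*(\kappa)$-LCPs in a wide neighborhood of the central path* [J]. J. Math. Res. Exposition, 2009, **29**(1): 76–84.

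[5] LIU Xing, POTRA F A. *Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path* [J]. SIAM J. Optim., 2006, **17**: 871–890.

[6] MA Haoyuan, VÉGH L A, VLADU A. *Newton steps are faster for linear complementarity problems*. arXiv:2611.07815, 2026.

[7] TSUCHIYA T, MURAMATSU M. *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems* [J]. SIAM J. Optim., 1995, **5**: 525–551.

[8] MASCARENHAS W F. *The affine scaling algorithm fails for stepsize 0.999* [J]. SIAM J. Optim., 1997, **7**: 34–46.

[9] VANDERBEI R J. *Affine-scaling trajectories associated with a semi-infinite linear program* [J]. Math. Oper. Res., 1995, **20**: 163–174.

[10] MURAMATSU M, VANDERBEI R J. *Primal-dual affine-scaling algorithms fail for semidefinite programming* [J]. Math. Oper. Res., 1999, **24**: 149–175.

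[11] CARTIS C. *Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming* [J]. Appl. Numer. Math., 2009, **59**: 1110–1119.

[12] BRUIN H, FOKKINK R, GU Guoyong, ROOS C. *On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization* [J]. Chaos, 2014, **24**: 043132.

[13] LORENTZ G G. *Approximation by incomplete polynomials (problems and results)* [C]. In: Padé and Rational Approximation, Academic Press, New York, 1977, 289–302.
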